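# THE BEST CONVEX HISTOGRAM IN DIMENSION THREE: THE PRICE OF ADAPTATION

Claude

*Autonomous unpublished manuscript*

Birgé (1989) proved that the $\mathbb L^1$-risk of the Grenander estimator, at any decreasing density on a half-line, is at most a constant times a functional describing the error of the best histogram for that density. We ask whether any estimator has this property in $\mathbb R^3$, when intervals are replaced by arbitrary convex cells. None does, even for bounded densities which decrease in each coordinate: in the worst case a factor of order $\sqrt{\log\log n}$ is lost. We also prove, nonconstructively, that this order is exact. For each sample size $n\ge3$, one estimator loses at most a constant times $\sqrt{\log\log n}$ at every density on $\mathbb R^3$.

*Key words and phrases.* Histograms, convex cells, decreasing densities, local nonasymptotic risk.

## 1. Introduction

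A statistician who is about to draw a histogram would like to be told which cells to use. This paper measures the value of that information.

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R^d$, and let $R_n(f,\hat f_n)=\mathbb E_f\|f-\hat f_n\|$, where $\|\cdot\|$ is the $\mathbb L^1$ norm. Write $|C|$ for the volume of $C$ and $f(C)=\int_Cf$. If $\mathscr J$ is a finite partition of the space, up to a null set, into open convex cells, put

$$L(\mathscr J,f,z)=\sum_{C\in\mathscr J}\left[\int_C\Big|f-\frac{f(C)}{|C|}\Big|+z\,f(C)^{1/2}\right],\qquad \mathscr L(f,z)=\inf_{\mathscr J}L(\mathscr J,f,z),$$

with $f(C)/|C|=0$ for unbounded cells. The histogram on $\mathscr J$ has risk at most $L(\mathscr J,f,n^{-1/2})$. Note that $z\le\mathscr L(f,z)\le1+z$.

For partitions of a half-line, this is the functional of Birgé (1989). His Theorem 1 bounds the risk of the Grenander estimator by $2.5\,\mathscr L(f,n^{-1/2})$ for every decreasing $f$ and every $n$. He proposes the functional as a measure of the difficulty of an individual density, and asks about other estimators and about criteria of optimality. A natural criterion, for a class $\mathscr F$, is

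$$\Pi_n(\mathscr F)=\inf_{\hat f_n}\ \sup_{f\in\mathscr F}\ \frac{R_n(f,\hat f_n)}{\mathscr L(f,n^{-1/2})}.$$

His inequality extends to $\mathsc F$ exactly when $\Pi_n(\mathscr F)$ is bounded.

Such an extension fails for a classical reason when $d\ge4$. The uniform density on a convex body has $\mathscr L(f,n^{-1/2})=n^{-1/2}$, whereas the minimax rate for estimating the body is $n^{-2/(d+1)}$ [see Brunel (2016)]. When $d=3$ the two rates coincide, and this argument says nothing. We shall settle this critical case.

Let $\mathscr A$ be the class of all densities on $\mathbb R^3$. Let $\mathscr D$ consist of those which are bounded by 1, vanish outside $[0,1]^2\times[0,3]$ and are nonincreasing in each coordinate on the positive orthant. We prove that, with absolute positive constants and for all $n\ge3$,

$$c_1\sqrt{\log\log n}\ \le\ \Pi_n(\mathscr D)\ \le\ \Pi_n(\mathscr A)\ \le\ c_2\sqrt{\log\log n}.\tag{1.1}$$

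Some heuristics explain the lower bound. A cap of depth $\varepsilon$ on a round body has volume about $\varepsilon^2$, and about $1/\varepsilon$ such caps fit side by side. A full layer of caps thus contributes a constant to $\sum f(C)^{1/2}$, whatever its depth, and cutting off caps leaves the body convex. There are $J\asymp\log n$ usable depths. If a fraction $1/J$ of each layer is perturbed, the functional remains of order $n^{-1/2}$. But each perturbed cap must be found among $J$ candidates, so it can hide a signal of $\sqrt{\log J}$ standard deviations.

The upper bound is harder. The usual method of Yatracos (1985) and Devroye and Lugosi (2001) controls the empirical process on the sets where one candidate exceeds another. For convex sets in $\mathbb R^3$, the supremum of the normalized process already grows at least like a power of $\log n$ [Dudley (1982)]. We avoid this loss by trying only to halve the error of a previous estimate. For that purpose it is enough to describe most of each cell, and Proposition 1 shows that this can be done without paying for every scale of its boundary.

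The closest results known to us concern cells with a bounded number of parameters. On the line, Hao, Jain, Orlitsky and Ravindrakumar (2020) obtain a bound of Birgé's form for arbitrary densities, with a factor $\sqrt{\log n}$. Diakonikolas, Li and Schmidt (2018) compete with the best partition into $k$ boxes in any fixed dimension, up to logarithmic factors. We know of no published bound on $\Pi_n$ for arbitrary convex cells in dimension three. An iterated logarithm with a similar multiscale origin occurs in isotonic regression [Gao, Han and Zhang (2020)].

Several ideas in the proofs are borrowed. Lemma 1 adapts the deletion argument of Kleitman and Winston (1982). The stopping times of Proposition 1 are in the spirit of the corona constructions of David and Semmes (1993). Section 4 chains information bounds, as do Asadi, Abbe and Verdú (2018).

Two limitations should be kept in mind.

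1. The estimator comes from a minimax argument. We give no algorithm, and the constants are large.
2. The lower bound concerns the worst ratio at each $n$. The unfavorable densities depend on $n$.

Below, $c$ denotes a positive absolute constant which may change from line to line.

## 2. A lower bound for decreasing densities

THEOREM 1. *There is an absolute $c_1>0$ such that $\Pi_n(\mathscr D)\ge c_1\sqrt{\log\log n}$ for all $n\ge3$.*

PROOF. A two-point argument gives $\Pi_n(\mathscr D)>0$ for each $n$, so we may assume that $n$ is large. Put $J=\lfloor\frac14\log_4n\rfloor$ and

$$\Sigma=\{(w,y):w\in[0,1]^2,\ 0\le y\le3-|w|^2\},\qquad \delta(w,y)=3-|w|^2-y.$$

For a dyadic square $S\subset[0,1]^2$ with side $2^{-l}$, $1\le l\le J$, and center $w_S$, let $r_l=2^{-l-1}$ and

$$D_S=\Sigma\cap\{\delta<r_l^2-|w-w_S|^2\}=\Sigma\cap\{y+2\langle w,w_S\rangle>3+|w_S|^2-r_l^2\}.$$

This cap lies above $S$ and has volume $(\pi/32)16^{-l}$. The sets $D_S^\circ=D_S\cap\{\delta\ge r_{l+1}^2\}$ are pairwise disjoint, and $|D_S^\circ|=\frac9{16}|D_S|$.

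Declare each square *active* with probability $1/J$, independently. Let $f$ be the density proportional to

$$1_\Sigma\prod_{S\text{ active}}(1-t_l1_{D_S}),\qquad t_l=4^l\sqrt{(\log J)/n}.$$

For large $n$ we have $\sum t_l\le1/2$. Since $|\Sigma|=7/3$, it follows that $3/14\le f\le6/7$ on $\Sigma$. The half-spaces defining the caps are increasing sets, so $f\in\mathscr D$.

We first bound the functional. The planes of the active caps divide $\Sigma$ into convex pieces on which $f$ is constant. One piece lies in no active cap. Any other is determined by the smallest active square $S$ whose cap contains it, together with a subset of the $N_S$ active ancestors of $S$. Approximating $\Sigma$ from outside by polytopes, whose complements split into finitely many convex cells of mass zero, we get

$$\sqrt n\,\mathscr L(f,n^{-1/2})\le1+\sum_{S\text{ active}}2^{N_S}|D_S|^{1/2}.$$

Now $\mathbb E2^{N_S}\le(1+1/J)^J\le e$, and $N_S$ is independent of the status of $S$. Hence

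$$\sqrt n\,\mathbb E\mathscr L(f,n^{-1/2})\le1+\sum_{l=1}^J4^l\,\frac eJ\,\frac{4^{-l}}3<2.\tag{2.1}$$

Next fix $S$ and condition on the status of all other squares. Let $f_0,f_1$ be the two possible densities, and put $q=f_0(D_S)\le16^{-l}/10$. Then $f_1=f_0(1-t_l1_{D_S})/(1-t_lq)$, which gives

$$f_0-f_1\ge t_l/5\ \text{ on }D_S,\qquad \int(f_1-f_0)^2/f_0\le2t_l^2q\le(\log J)/(5n).$$

If $P_0,P_1$ are the laws of the sample, $dP_1/dP_0$ has $P_1$-mean at most $J^{1/5}$. For $J\ge4$ it is therefore at most $J-1$ with $P_1$-probability at least $1/2$. Thus

$$\int\min\{(1-1/J)\,dP_0,\ J^{-1}dP_1\}\ge1/(2J).$$

By the triangle inequality, every estimator has average loss at least $t_l|D_S^\circ|/(10J)$ on $D_S^\circ$. Summing over $S$ gives $\mathbb ER_n(f,\hat f_n)\ge c\sqrt{(\log J)/n}$. Division by (2.1) completes the proof. □

## 3. Some properties of convex cells

Fix $0<\eta\le1/2$. The letter $K$ denotes a constant depending only on $\eta$, while $c$ never depends on $\eta$. We write $\mathbb B$ for the open unit ball, and $tE$ for the dilation of an open ellipsoid $E$ about its center.

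*Counting disjoint cells.* Cells can be arbitrarily thin, so infinitely many essentially different ones pass through each point. Disjointness compensates for this.

LEMMA 1. *Let $\lambda$ be a measure of finite total mass $\|\lambda\|$, and let $p>1$. Suppose that the sets $B_\alpha$ satisfy $0<\lambda(B_\alpha)\le1$ and $\sum_\beta\lambda(B_\alpha\cap B_\beta)^p\le M$ for all $\alpha$. Then*

$$\sum_{\mathcal P}\prod_{\alpha\in\mathcal P}\lambda(B_\alpha)^{2p}\le\exp(\kappa\|\lambda\|),$$

*where $\mathcal P$ ranges over the finite index sets with pairwise disjoint $B_\alpha$, and $\kappa$ depends only on $p$ and $M$.*

PROOF. Put $\delta_\alpha=\lambda(B_\alpha)$ and $y_\alpha=\delta_\alpha^{2p}$. It suffices to treat a finite family. Let $Z$ be the left-hand side and $t=\sum y_\alpha$. The Cauchy–Schwarz inequality for $\sum y_\alpha\delta_\alpha^{-1}1_{B_\alpha}$, followed by $2/(\delta_\alpha\delta_\beta)\le\delta_\alpha^{-2}+\delta_\beta^{-2}$, gives

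$$t^2/\|\lambda\|\le\sum_{\alpha,\beta}y_\alpha\,y_\beta^{1-1/p}\lambda(B_\alpha\cap B_\beta).$$

By Hölder's inequality, some $\alpha$ therefore satisfies

$$x:=t/\|\lambda\|\le M^{1/p}\Delta^{1-1/p},\qquad \Delta=\sum_{\beta:\,B_\beta\cap B_\alpha\ne\emptyset}y_\beta.\tag{3.1}$$

Fix $1<q<p/(p-1)$ and a large $a\ge3$. Put $\varphi(s)=\min\{2,a(\|\lambda\|/s)^q\}$ and $\Phi(t)=\int_0^t\varphi$. We prove $Z\le e^{\Phi(t)}$ by induction on the size of the family.

If $\varphi(t)=2$, this follows from $Z\le e^t$. Otherwise $x>1$, and (3.1) gives $\varphi(t)\Delta\ge q\log x$ when $a=a(p,M)$ is large enough. Hence $e^{-\varphi(t)\Delta}\le\varphi(t)/3$. Separate the sets $\mathcal P$ according to whether they contain $\alpha$. The induction hypothesis and the concavity of $\Phi$ yield

$$Ze^{-\Phi(t)}\le e^{-\varphi(t)y_\alpha}+y_\alpha e^{-\varphi(t)\Delta}\le1,$$

because $e^{-s}\le1-s/3$ on $[0,2]$. Finally, $\Phi(\infty)$ is a constant times $\|\lambda\|$. □

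We shall use two classical results. By John (1948), every nonempty bounded open convex set in $\mathbb R^3$ lies between $E$ and $3E$ for some ellipsoid $E$. By Bronshtein (1976), the convex subsets of $12\mathbb B$ have an $\varepsilon$-net of cardinality at most $e^{c/\varepsilon}$ in Hausdorff distance.

LEMMA 2. *There is a family $\mathscr E$ of ellipsoids and, for $E\in\mathscr E$ and $0<\varepsilon\le1$, a family $\mathscr K(E,\varepsilon)$ of at most $e^{c/\varepsilon}$ open convex sets between $E$ and $12E$, with the following properties.*

(i) *Every nonempty bounded open convex set lies between $E$ and $12E$ for some $E\in\mathscr E$.*

(ii) *Every open convex $C$ between $E$ and $12E$ contains some $C'\in\mathscr K(E,\varepsilon)$ with $|C\setminus C'|\le\varepsilon|C|$.*

(iii) *For every $E\in\mathscr E$,* $\ \sum_{E'\in\mathscr E}\big(|12E\cap12E'|/\max(|E|,|E'|)\big)^{49}\le c$.

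PROOF. Call $E,E'$ close if $E\subset2E'$ and $E'\subset2E$. Let $\mathscr E$ be a maximal family with no two members close. If $E_0\subset C\subset3E_0$, a member close to $\frac12E_0$ satisfies (i).

For the other assertions, choose coordinates in which $E=\mathbb B$. If two open convex sets $C,C''$ contain $\mathbb B$ and are within Hausdorff distance $\delta$, the convex hull $C'$ of $\mathbb B$ and $C''/(1+\delta)$ satisfies $C'\subset C\subset(1+\delta)^2C'$. Thus (ii) follows from Bronshtein's theorem.

Suppose that the ratio in (iii) is at least $\delta$. Then the smallest semiaxis of $E'$ is at least $\delta/c$, and $|E'|\le c/\delta$. We can therefore write $E'=v+T\mathbb B$, with the twelve entries of $(v,T)$ bounded by $c\delta^{-3}$. Two such ellipsoids are close if their entries differ by less than $\delta/c$. So there are at most $c\delta^{-48}$ of them in $\mathscr E$. Sum over dyadic values of $\delta$. □

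*Describing most of a random cell.* Let $H$ denote Shannon entropy. If we took $A=C$ below and used Bronshtein's nets, we could only bound each individual term of (3.3) and (3.4) by a constant. Giving up a proportion $\eta$ of the cell controls the whole sums.

PROPOSITION 1. *Let $J\ge2$ be an integer, and let $C$ be a random open convex set with finitely many values and $\mathbb B\subset C\subset12\mathbb B$. There are a finitely valued random variable $\omega$, independent of $C$, and Borel sets $A\subset C$ and $A_0,A_1,\dots$, all functions of $(C,\omega)$, such that*

$$\mathbb E\int_{C\setminus A}h\le\eta\,\mathbb E\int_Ch+c2^{-J}\quad\text{for every nonrandom }0\le h\le1,\tag{3.2}$$

$$\sum_{j\ge0}2^j\,\mathbb E|A_j\triangle A|\le K,\tag{3.3}$$

$$\sum_{j\ge0}2^{-j}H(A_j\mid\omega)\le K\log J.\tag{3.4}$$

PROOF. *Step 1: coordinates.* It suffices to treat each of the six cones over the faces of $[-\frac12,\frac12]^3$. In one of them write $x=(w,\frac12)/t$, with $w\in S_0=[-\frac12,\frac12)^2$ and $t>0$. Let $\gamma(w)$ be the gauge of $C$ at $(w,\frac12)$. This function is convex and 1-Lipschitz on $\mathbb R^2$, with values in $[\frac1{24},1]$ on $S_0$. We have $x\in C$ if and only if $t>\gamma(w)$, and $dx\le c\,dt\,dw$ for $t\ge\frac1{24}$.

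Let $b\ge32$ be an absolute power of two, chosen in Step 3. The squares of generation $k\le J$ are those of the partition of $S_0$ into $b^{2k}$ equal squares. Let $\theta_\gamma(S)$ be the least $\theta\in\{1,2,4,\dots\}$ such that, on every square $S'\supset S$, the function $\gamma$ is uniformly within $\theta|S'|$ of an affine function. As $S$ shrinks, $\theta_\gamma(S)$ is nondecreasing and $\theta_\gamma(S)|S|$ is nonincreasing. Moreover $\theta_\gamma(S)\le|S|^{-1/2}$.

Write $\theta_\gamma(w)$ for the value at the square of generation $J$ containing $w$. Then

$$|\{w\in S_0:\theta_\gamma(w)\ge s\}|\le c/s.\tag{3.5}$$

Indeed, subtract from $\gamma$ a supporting affine function at $w$. The difference is nonnegative and subharmonic, so its supremum on the disc of radius $r$ about $w$ is at most three times its mean on the circle of radius $2r$. By convexity along rays and the divergence theorem, this mean is at most the mass of the measure $\Delta\gamma$ on the closed disc of radius $2r$. The disc of radius 5 about the origin has $\Delta\gamma$-mass at most $10\pi$. Thus (3.5) follows from the Hardy–Littlewood maximal inequality.

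*Step 2: successive guesses.* We guess $\gamma$, keep the guess down to the scale where it fails, record a correction, and guess again. At each $w$ this produces a history

$$\mathsf h_r=(S_k,\Theta_k,\ell_k)_{1\le k\le r},\qquad S_0\supset S_1\supset\dots\supset S_r\ni w,$$

which is the same for all points of $S_r$. Put $\Theta_0=1$ and $\rho_r=\Theta_r|S_r|$. Given the guesses of the first $r$ rounds, let $\Gamma(\mathsf h_r)$ be the set of values of $\gamma$ producing this history.

For every possible history of length $r-1$, draw a function from the law of $\gamma$ conditioned on $\Gamma(\mathsf h_{r-1})$, independently of the actual $\gamma$. The variable $\omega$ lists all these draws for all rounds. Let $\gamma_r$ be the draw attached to the actual history at $w$.

For $S\subsetneq S_{r-1}$ put $\Theta(S)=\max\{\Theta_{r-1},\theta_\gamma(S),\theta_{\gamma_r}(S)\}$. Let $S_r$ be the largest such square containing $w$ which either has generation $J$ or satisfies

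$$\sup_S|\gamma-\gamma_r|\ge b\,\Theta(S)|S|.$$

Set $\Theta_r=\Theta(S_r)$. By a fixed rule, choose an affine function $\ell_r$ with $|\gamma-\gamma_r-\ell_r|\le3\rho_r$ on $S_r$, whose values at three corners are integer multiples of $\rho_r/2$. The last round is the one which reaches generation $J$. Events and quantities indexed by $r$ are understood to be empty or zero if round $r$ does not take place.

Any two members of $\Gamma(\mathsf h_r)$ differ by at most $6\rho_r$ on $S_r$, and each has $\theta(S_r)\le\Theta_r$. It follows that $\rho_r\le\rho_{r-1}$. Considering the parent of $S_r$, which either is $S_{r-1}$ or failed the stopping condition, we obtain

$$\sup_{S_r}|\gamma-\gamma_r|\le b^3\rho_r.\tag{3.6}$$

In particular, $\ell_r$ has at most $c$ possible values given $(S_r,\Theta_r)$.

Fix $w$, and let $\mathcal G_r$ be generated by $\mathsf h_r$ and all draws of the first $r$ rounds. Given $\mathcal G_{r-1}$, the functions $\gamma$ and $\gamma_r$ are i.i.d. Consequently

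$$\mathbb P(\gamma_r\in\cdot\,)\le\mathbb P(\gamma\in\cdot\,),\qquad\int_{S_0}\mathbb P(\Theta_r\ge s)\,dw\le cr/s,\tag{3.7}$$

where the second inequality follows from the first and (3.5).

*Step 3: the set $A$.* A round other than the last is *good* at $w$ if $|\ell_r|>15\rho_r$ throughout the child of $S_r$ containing $w$. Let $G_r$ count the good rounds among the first $r$.

Except in the last round, $\sup_{S_r}|\ell_r|\ge(b-3)\rho_r$. The strip $\{|\ell_r|\le15\rho_r\}$ therefore meets at most a fraction $c/b$ of the children. Choose $b$ so that this fraction is at most $1/16$. Goodness in earlier rounds is constant on $S_r$. Hence, for fixed $(\gamma,\omega)$, a union bound over the sets of bad rounds gives

$$|\{w:\text{round }r\text{ takes place and }G_{r-1}\le(r-1)/2\}|\le2^{1-r}.\tag{3.8}$$

Call $x$ *undecided* after round $r$ if $t>\gamma'(w)$ holds for some, but not all, $\gamma'\in\Gamma(\mathsf h_r)$. This implies $|t-\gamma(w)|\le6\rho_r$. A decided point remains decided.

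In a good round, $|\gamma(w)-\gamma_r(w)|>12\rho_r$. Since $\rho_r$ is symmetric in $(\gamma,\gamma_r)$, we have, conditionally on $\mathcal G_{r-1}$,

$$\begin{aligned}\mathbb P(\text{round }r\text{ good, }x\text{ undecided})&\le\mathbb P(|t-\gamma_r(w)|>6\rho_r)\\&=\mathbb P(|t-\gamma(w)|>6\rho_r)\le\mathbb P(x\text{ decided}).\end{aligned}$$

Thus $V_r=2^{G_r}1\{x\text{ undecided after round }r\}$, stopped at the last round, is a supermartingale with $V_0\le1$.

Put $p(x)=\mathbb P(x\in C)$. Let $\tau(x)$ be the first round with $2^{-G_r}\le\eta p(x)$, or the last round if there is none. Define $A$ as the set of $x$ such that $t>\gamma'(w)$ for all $\gamma'\in\Gamma(\mathsf h_{\tau(x)})$. Clearly $A\subset C$.

If $x\in C\setminus A$, there are two cases. Either $V_\tau\ge1/(\eta p(x))$, which has probability at most $\eta p(x)$. Or $x$ is undecided after the last round, so that $|t-\gamma(w)|\le6b^{-J}$. This proves (3.2).

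*Step 4: the sets $A_j$.* Put $\xi_r(x)=1\{t>\gamma_{r+1}(w)\}$ for $0\le r<\tau(x)$, and $\xi_r(x)=1_A(x)$ for $r\ge\tau(x)$. This is determined by $\omega$ and $\mathsf h_r$. The numbers

$$\sigma_r=(|S_r|\rho_r)^{1/2}2^{-r/12}=|S_r|\Theta_r^{1/2}2^{-r/12}$$

decrease with $r$. Let $r_j(w)$ be the number of rounds with $\sigma_r\ge2^{-j}$, and set $A_j=\{x:\xi_{r_j(w)}(x)=1\}$.

Let $I_r(w)$ be the set of $t$ at which $\xi_{r-1}\ne\xi_r$. By (3.6), its length is at most $c\rho_r$. It contributes to $A_j\triangle A$ only if $2^j<1/\sigma_r$. Therefore

$$\sum_j2^j\,\mathbb E|A_j\triangle A|\le c\sum_r2^{r/12}\,\mathbb E\int_{S_0}\Theta_r^{1/2}1\{I_r(w)\ne\emptyset\}\,dw.\tag{3.9}$$

If $I_r(w)\ne\emptyset$, some point $x$ on the ray of $w$ has $p(x)<2^{-G_{r-1}}/\eta$ and lies in the body with gauge $\gamma$, $\gamma_r$ or $\gamma_{r+1}$. Along a ray the events $\{x\in C\}$ are nested. Hence $C$ contains a point of that ray with $p(x)<\varepsilon$ with probability at most $\varepsilon$. By (3.7) and (3.8),

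$$\int_{S_0}\mathbb P(I_r(w)\ne\emptyset)\,dw\le2^{1-r}+3\eta^{-1}2^{(1-r)/2}\le K2^{-r/2}.$$

Also $\mathbb E\int\Theta_r^{3/4}dw\le cr$ by (3.7). Hölder's inequality bounds (3.9) by $K\sum_r r\,2^{r/12-r/6}$, which proves (3.3).

Finally, let $Y_{r,S,\Theta}$ equal $\ell_r$ if $(S_r,\Theta_r)=(S,\Theta)$ on $S$, and a blank symbol otherwise. Let $q_{r,S,\Theta}$ be the probability that it is not blank. Its entropy is at most $cq\log(e/q)$, where $q=q_{r,S,\Theta}$. The set $A_j$ is determined by $\omega$ and those variables for which $|S|\Theta^{1/2}2^{-r/12}\ge2^{-j}$. So the sum in (3.4) is at most

$$c\sum_{r,\Theta}2^{-r/12}\Theta^{1/2}\sum_S|S|\,q_{r,S,\Theta}\log(e/q_{r,S,\Theta}).$$

Here $\sum_S|S|=J$, and $\beta:=\sum_S|S|q_{r,S,\Theta}\le\min(1,cr/\Theta)$ by (3.7). By Jensen's inequality the inner sum is at most $\beta\log(eJ/\beta)\le c\beta^{3/4}\log J$. Since $\Theta$ runs through the powers of two, (3.4) follows. □

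## 4. Nonasymptotic risk for arbitrary densities

A *code* assigns lengths $m(\mathsf a)\ge0$ to finitely many messages $\mathsf a$, with $\sum e^{-m(\mathsf a)}\le1$. If a message has successive parts, each coded given the preceding ones, their lengths add. We use the following standard inequality.

LEMMA 3. *If $\mathbb Ee^{Y(\mathsf a)}\le1$ for each fixed message $\mathsf a$, then $\mathbb EY(\hat{\mathsf a})\le\mathbb Em(\hat{\mathsf a})$ for every random message $\hat{\mathsf a}$.*

PROOF. Bound $Y(\hat{\mathsf a})-m(\hat{\mathsf a})$ by $\log\sum_{\mathsf a}e^{Y(\mathsf a)-m(\mathsf a)}$ and apply Jensen's inequality. □

Put $J=\lceil\log_2n\rceil+3$ and $W=W_n=\sqrt{\log J}$.

PROPOSITION 2. *Let $f$ be a random density on $\mathbb R^3$ with finitely many values, and let $\bar f_n$ be its posterior mean given $n\ge1$ observations. For every fixed density $u$,*

$$\mathbb E\|f-\bar f_n\|\le\tfrac12\,\mathbb E\|f-u\|+c\,W_n\,\mathbb E\mathscr L(f,n^{-1/2}).$$

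PROOF. Write $\Lambda=\mathbb E\mathscr L(f,n^{-1/2})$. Let $\kappa=\kappa(\eta)\ge49$ be the constant supplied by Lemma 1 in (4.5) below. Let $l_0$ be the least integer with $2^{l_0}\ge\kappa W/\eta$.

*Step 1: discretization.* For each value of $f$, choose a partition with $L\le2\mathscr L$. For each bounded cell $C$, choose $E$ as in Lemma 2(i) and put

$$\nu=\big\lfloor(nf(C)|E|/|C|)^{1/2}\big\rfloor.$$

Discard the unbounded cells and those with $\nu<2^{l_0}$. Index the others by $i$, and replace each by its inner approximation $C_i\in\mathscr K(E_i,1/\nu_i)$. Set

$$a_i=\frac{\nu_i^2}{n|E_i|},\qquad l_i=\lfloor\log_2\nu_i\rfloor\le J,\qquad g=\sum_ia_i1_{C_i}.$$

We call $l_i$ the level of the cell. Note that $\nu_i^2\le na_i|C_i|\le c\nu_i^2$. Rounding a retained cell adds at most $c\nu_i$ to $n\|f-g\|$. Discarding a bounded cell adds at most $nf(C)\le c2^{l_0}(nf(C))^{1/2}$. Hence

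$$T_0:=n\,\mathbb E\|f-g\|\le KWn\Lambda,\qquad T_1:=\mathbb E\sum_i\nu_i\le2n\Lambda.\tag{4.1}$$

Each pair $(E,\nu)$ occurs at most once in $g$. Apply Proposition 1, in coordinates where $E=\mathbb B$, to the law of the corresponding cell given that the pair occurs. Collect all the auxiliary variables in $\omega$. We obtain sets $A_i\subset C_i$ and approximations $A_{i,j}$.

Let $\tilde g=g$ on $\bigcup A_i$. Elsewhere let $\tilde g$ be the point of $[g/2,2g]$ nearest to $u$. On $C_i\setminus A_i$ we have $|\tilde g-g|\le\min(a_i,|a_i-u|)$, so (3.2) gives

$$n\,\mathbb E\|\tilde g-g\|\le\eta U+cT_1,\qquad U:=n\,\mathbb E\|g-u\|.\tag{4.2}$$

*Step 2: two posterior draws.* Let $f'$ be a conditionally independent copy of $f$ given the sample, and take $\omega$ independent of $f$, $f'$ and the sample. Construct $g',\tilde g'$ from $f'$ by the same rules and with the same $\omega$. Define

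$$D=n\,\mathbb E\|g-g'\|,\qquad\phi=\operatorname{sgn}(\tilde g-\tilde g'),\qquad Z(\varphi)=\sum_{k=1}^n\varphi(X_k)-n\int\varphi f'.$$

Exchanging $f$ and $f'$ preserves the joint law and changes the sign of $\phi$. Thus $n\,\mathbb E\int\phi(f-f')=2\,\mathbb EZ(\phi)$. With (4.2), this gives

$$D\le2\,\mathbb EZ(\phi)+4\eta U+c(T_0+T_1).\tag{4.3}$$

We shall bound $\mathbb EZ(\phi)$ by an *admissible* quantity, meaning one of the form $c\eta(D+U)+K(T_0+WT_1)$. We may assume $l_0\le J$, since otherwise $D=0$.

Given $(f',\omega)$, the sample is i.i.d. with density $f'$. All codes below may depend on $(f',\omega)$, and Lemma 3 is applied conditionally. Let $\mu$ be the measure with density $ng'$. Suppose that $|\varphi|\le2$ and that $\varphi$ is determined by $(f',\omega)$ and a message of length $m$. Since $e^s\le1+s+s^2$ for $s\le1$, Lemma 3 yields

$$\mathbb EZ(\varphi)\le4\lambda\big(\mathbb E\mu\{\varphi\ne0\}+T_0\big)+\lambda^{-1}\mathbb Em,\qquad0<\lambda\le1/2.\tag{4.4}$$

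*Step 3: locating the cells.* A *marker* is a set $Q\in\mathscr K(E,\eta)$ together with its ellipsoid $E$. Put

$$B_l(Q)=Q\cap\{g'\le4^{l+2}/(n|E|)\},\qquad c_0=16\cdot12^3.$$

For two markers,

$$\mu(B_l(Q)\cap B_l(Q'))\le4^{l+2}\,|12E\cap12E'|/\max(|E|,|E'|).$$

Let $\Omega$ be a Borel set and $0<\zeta\le1$. By Lemma 2(iii), Lemma 1 applies with $p=49$ to the restriction of $\zeta\mu/(c_04^l)$ to $\Omega$. Thus, given $\Omega$, a finite family of disjoint markers $Q\subset\Omega$ with $\mu(B_l(Q))>0$ can be coded with length

$$\kappa\zeta4^{-l}\mu(\Omega)+98\sum_Q\log\frac{c_04^l}{\zeta\,\mu(B_l(Q))}.\tag{4.5}$$

Choose markers $Q_i\in\mathscr K(E_i,\eta)$ with $Q_i\subset C_i$ and $|C_i\setminus Q_i|\le\eta|C_i|$. Write $B_i=B_{l_i}(Q_i)$, which contains $Q_i\cap\{g'\le4a_i\}$. Call the cell *visible* if $\mu(B_i)\ge\eta4^{l_i}$, and *hidden* otherwise.

Put $\Delta_i=n\int_{C_i}|g-g'|$. Since $\nu_i^2\le na_i|Q_i|\le\mu(B_i)+\Delta_i$,

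$$\nu_i^2\le2\Delta_i\quad\text{for hidden cells}.\tag{4.6}$$

We describe the visible cells in stages $l=J,J-1,\dots,l_0$. The message of stage $l$, whose length is denoted by $m_l$, has four parts.

(a) For each visible cell with $l_i>l$ and $\varepsilon=J2^l/\nu_i<1$, give an inner approximation from $\mathscr K(E_i,\varepsilon)$. This has length at most $c\nu_i/(J2^l)$. Let $\Omega_l$ be the complement of the union of these sets. By (4.6),

$$\mu(\Omega_l)\le n\|g-g'\|+n\int_{\Omega_l}g\le cn\|g-g'\|+cJ2^l\sum_i\nu_i.$$

(b) Give the markers of the visible cells of level $l$. They lie in $\Omega_l$. By (4.5) with $\zeta=J^{-2}$, the length is at most $\kappa J^{-2}4^{-l}\mu(\Omega_l)$, plus $K\log J$ for each cell.

(c) Give their integers $\nu_i$. The number $\nu_i^0=(\mu(Q_i)|E_i|/|Q_i|)^{1/2}$ is already known, so length $K+\eta|\nu_i-\nu_i^0|$ suffices. Moreover $2^l|\nu_i-\nu_i^0|\le|\nu_i^2-(\nu_i^0)^2|\le\Delta_i$.

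(d) For each visible cell with $l_i\ge l$, give $A_{i,l_i-l}$. As length use minus the logarithm of its conditional probability, given $\omega$ and the occurrence of $(E_i,\nu_i)$. These lengths are nonnegative, so we may sum over all cells and apply (3.4).

Adding the four contributions gives

$$\sum_l2^l\,\mathbb Em_l\le KW^2T_1+c\eta D.\tag{4.7}$$

A final message gives the visible cells $C_i$ themselves, with length at most $c\sum\nu_i$. Since $2^{l_0}\ge W/\eta$, the total length $m_*$ of all the messages satisfies

$$\mathbb Em_*\le KWT_1+c\eta^2D.\tag{4.8}$$

*Step 4: chaining the visible cells.* Let $v_l=a_i$ on $A_{i,l_i-l}\cap\{g'\le4a_i\}$, for the visible cells with $l_i\ge l$. Take the largest value in case of overlap, and let $v_l=u$ elsewhere. Define $v$ likewise, using the sets $A_i$ of all visible cells. Then $v_{J+1}=u$, and

$$\mu\{v_l\ne v\}\le\sum_{l_i\ge l}4na_i|A_{i,l_i-l}\triangle A_i|+c\sum_{l_i<l}\nu_i^2.$$

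By (3.3),

$$\sum_{l=l_0}^{J+1}2^{-l}\,\mathbb E\mu\{v_l\ne v\}\le KT_1.\tag{4.9}$$

Put $\phi_l=\operatorname{sgn}(v_l-\tilde g')$. Since $\phi_{J+1}$ is a function of $(f',\omega)$, we have $\mathbb EZ(\phi_{J+1})=0$. Apply (4.4) to $\phi_l-\phi_{l+1}$, with $\lambda=W2^{-l}$ and the messages of stages $J,\dots,l$. Summing and using (4.7) and (4.9), we find

$$\mathbb EZ(\phi_{l_0})\le KWT_1+8\eta T_0+\frac2W\sum_l2^l\,\mathbb Em_l,$$

which is admissible.

Let $g^\circ$ equal $\tilde g$ on the visible cells and zero elsewhere, and put $\phi^\circ=\operatorname{sgn}(g^\circ-\tilde g')$. The complete message determines $g^\circ$. The functions $g^\circ$ and $v$ can differ only where $g'>4g$, where $u\notin[g/2,2g]$, or on hidden cells. In the first case $g'\le\frac43|g-g'|$. In the second, if $g'\le4g$, then $g'\le8|g-u|$. Together with (4.6) and (4.9), this gives

$$\mathbb E\mu\{g^\circ\ne v_{l_0}\}\le c(D+U)+KWT_1.$$

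By (4.8) and (4.4) with $\lambda=\eta$, the term $\mathbb EZ(\phi^\circ-\phi_{l_0})$ also has an admissible bound.

*Step 5: the hidden cells.* We have $0\le\phi-\phi^\circ\le2$. This difference vanishes outside the hidden cells. It also vanishes where $g'>4g$, because there $\tilde g'>\tilde g\ge g^\circ$. If $N$ is the counting measure of the sample, it follows that

$$Z(\phi-\phi^\circ)\le2\sum_{i\text{ hidden}}\big[N(C_i\setminus Q_i)+N(B_i)\big].\tag{4.10}$$

Given $f$, the variable $N(C_i\setminus Q_i)$ has mean at most $c\eta\nu_i^2+n\int_{C_i}|f-g|$ and standard deviation at most $c\nu_i$. Sum the means over hidden cells and the absolute deviations over all cells. By (4.6), the first terms of (4.10) contribute at most $c(\eta D+T_0+T_1)$ in expectation.

For the second terms, let $N^*$ give weight $\min(1,g'/f')(X_k)$ to $X_k$. The expected total mass of $N-N^*$ is at most $T_0$. Write $N_i=N^*(B_i)$, and call a hidden cell *crowded* if $N_i\ge16\eta4^{l_i}$. By (4.6), the other hidden cells contribute at most $c\eta D$.

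Almost surely each crowded cell has $\mu(B_i)>0$. For such a cell put

$$t_i=2+\log\big(\eta4^{l_i}/\mu(B_i)\big)\ge2.$$

The complete message determines the complement $\Omega$ of the visible cells, and $\mu(\Omega)\le cn\|g-g'\|$ by (4.6). Append the markers of the crowded cells, level by level, using (4.5) with $\zeta=1$. The added length is at most

$$c\eta\,n\|g-g'\|+\sum_{i\text{ crowded}}(98t_i+K).$$

For any fixed disjoint sets $B_i$ and numbers $t_i\ge0$, convexity gives

$$\mathbb E\Big[\exp\sum_it_iN^*(B_i)\ \Big|\ f',\omega\Big]\le\exp\sum_ie^{t_i}\mu(B_i).$$

Lemma 3 therefore yields

$$\mathbb E\sum_{i\text{ crowded}}\big(t_iN_i-e^2\eta4^{l_i}-98t_i\big)\le\mathbb Em_*+c\eta D+KT_1.$$

For a crowded cell, $N_i\ge16\eta4^{l_0}\ge392$ and $e^2\eta4^{l_i}\le N_i/2$. Each summand on the left is thus at least $N_i$. By (4.8), the expectation of (4.10) has an admissible bound.

Combining Steps 4 and 5 with (4.3), we get

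$$D\le c\eta(D+U)+K(T_0+WT_1).$$

Fix $\eta$ so that $c\eta\le1/3$. Then $K$ is an absolute constant, and $D\le U/2+c(T_0+WT_1)$. Finally,

$$n\,\mathbb E\|f-\bar f_n\|\le n\,\mathbb E\|f-f'\|\le D+2T_0,\qquad U\le n\,\mathbb E\|f-u\|+T_0.$$

The result follows from (4.1). □

THEOREM 2. *There is an absolute $c_2$ such that, for each $n\ge3$, some estimator $\hat f_n$ satisfies*

$$R_n(f,\hat f_n)\le c_2\sqrt{\log\log n}\ \mathscr L(f,n^{-1/2})$$

*for every density $f$ on $\mathbb R^3$.*

PROOF. Fix a finitely supported prior, and write $\mathcal R_n=\mathbb E\|f-\bar f_n\|$ and $\Lambda_n=\mathbb E\mathscr L(f,n^{-1/2})$. Apply Proposition 2 to the posterior given $n$ observations, with $u=\bar f_n$ and $n$ further observations. After averaging,

$$\mathcal R_{2n}\le\tfrac12\mathcal R_n+cW_n\Lambda_n.$$

We have $\mathcal R_1\le2\le2\Lambda_1$, $\Lambda_n\le\sqrt2\Lambda_{2n}$ and $W_n\le W_{2n}$. Since $\sqrt2/2<1$, induction gives $\mathcal R_n\le cW_n\Lambda_n$ when $n$ is a power of two. For other $n$, discard fewer than half of the observations. Thus every finitely supported prior admits a density-valued estimator with average risk at most $cW_n\Lambda_n$.

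Let $f_1,f_2,\dots$ be dense in $\mathscr A$. The loss is convex, so the vectors which dominate the risk vector at $f_1,\dots,f_k$ of some density-valued estimator form a convex set. By the separating hyperplane theorem, there is a density-valued $\hat f^{(k)}$ with

$$R_n(f_i,\hat f^{(k)})\le(c+1)W_n\,\mathscr L(f_i,n^{-1/2}),\qquad i\le k.\tag{4.11}$$

As functions of the sample and of $x$, the $\hat f^{(k)}$ are bounded in $\mathbb L^1$ of a probability measure equivalent to Lebesgue measure. By the theorem of Komlós (1967), such a sequence has a subsequence whose Cesàro means converge almost everywhere. Call the limit $\hat f_n$. By Fatou's lemma and convexity, it has integral at most 1 and satisfies (4.11) for every $i$.

Its risk is $\mathbb L^1$-continuous in $f$. The functional $\mathscr L$, an infimum of continuous functions, is upper semicontinuous. Hence (4.11) extends to all densities. Finally, $W_n\le c\sqrt{\log\log n}$ for $n\ge3$. □

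## 5. Conclusion

Theorems 1 and 2 together give (1.1). Birgé's inequality therefore has no constant-factor analogue for convex cells in $\mathbb R^3$, whatever the estimator. Since $\mathscr L$ bounds the risk of the best histogram, no estimator is within a constant factor of that risk either. The functional nevertheless remains attainable up to $\sqrt{\log\log n}$. Every class between $\mathscr D$ and $\mathscr A$ has a price of this same order, so coordinatewise monotonicity does not reduce it.

Three questions remain open here. Can the bound of Theorem 2 be attained by an explicit estimator of reasonable computational cost? For every sequence of estimators, does the factor $\sqrt{\log\log n}$ appear along a subsequence at some fixed density? Does $\Pi_n(\mathscr A)/\sqrt{\log\log n}$ converge?
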